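# Causally Conditioned Directed Information Rates of Band-Limited Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed information rates of Gaussian sequences are computed from a ratio of prediction error determinants. If a frequency band is filtered out of the target, both determinants vanish. This paper determines the causally conditioned rate in that case. We assume that a Gaussian sequence with a bounded, uniformly positive spectrum is filtered channel by channel, that each passband is a finite union of intervals, and that each gain satisfies a Szegő condition on its passband. We prove that the rate exists and give an exact formula. For two scalar channels with strictly nested passbands, information can flow only from the narrower channel to the wider one, whatever the true direction of influence. For two processes behind a common filter with a stop band, the rate vanishes only when the coupling is static. For an arbitrary common filter, we give a necessary and sufficient condition for it to preserve the rates of all positive rational spectra. Finally, for ideal filters with small leakage, we bound the sampling error of the autoregressive estimator.

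**Keywords:** Directed Information, Causality, Optimal Prediction, Filtering, Equilibrium Measure

## 1. Introduction

Directed information (DI) quantifies how much the past of one process helps to predict another. Its uses in communication and causal inference are surveyed by Tsur et al. (2026). The definition is due to Massey (1990), and causal conditioning is due to Kramer (1998). For Gaussian sequences, DI agrees up to a factor with the Granger causality measure of Geweke (1982). Its causally conditioned version defines the edges of directed information graphs (Quinn et al., 2015).

Zheng and Lamperski (2025) proved that Gaussian sequences with rational, uniformly positive spectra satisfy

$$I^\infty(\mathbf x\to\mathbf y\|\mathbf z)=\frac12\log\frac{\det\Gamma_{yy}}{\det\Sigma_{yy}}.\tag{1}$$

Here $\Sigma$ and $\Gamma$ are the infinite-past prediction error covariances of $(\mathbf x,\mathbf y,\mathbf z)$ and $(\mathbf y,\mathbf z)$. They also bounded the error of an autoregressive estimator of (1).

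Recorded signals are routinely low-pass, band-pass or notch filtered. Once a band is removed from a channel of $\mathbf y$, that channel is perfectly predictable from its infinite past, and the ratio in (1) is $0/0$. The DI rate is defined through finite windows, so it is still meaningful to ask for its value.

The effect of filtering has been studied for invertible filters. Minimum-phase filtering of the individual channels preserves Granger causality (Geweke, 1982; Barnett and Seth, 2011), also in the presence of a common all-pass factor (Solo, 2015). On the other hand, filtering produces spurious links in fitted models (Florin et al., 2010). The invariance results do not cover stop bands.

Finite prediction of scalar band-limited sequences was studied by Rosenblatt (1957) and Babayan et al. (2020), and its exact asymptotics follow from the theory of Widom (1969). Matrix versions on one or several real intervals appear in Aptekarev and Nikishin (1983), Deaño et al. (2023) and Lahiry (2026). To our knowledge, these works concern weights of full rank on one common support, and they do not treat DI.

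This paper finds the DI rate when each channel has its own passband. The passbands are finite unions of intervals, the gains satisfy a Szegő condition, and the unfiltered spectrum is bounded and uniformly positive. The main result, Theorem 1, gives the asymptotics of the whole prediction error matrix and the resulting formula for the rate. We use Widom's extremal problem and his two-sided approximation of polynomials. The new step is to determine how channels with different passbands interact in one-step prediction.

The formula has two notable consequences. When the target shares no passband with another channel, it is an explicit frequency integral in which the passbands decide the direction of information flow (Theorem 2). When two processes share one filter, any stop band makes one-way dynamic coupling appear to have feedback (Theorem 3). We also characterize the common filters that preserve the rates of all positive rational spectra (Theorem 4). For ideal filters, we show that autoregressions of moderate order estimate the band-limited rate even if the filter leaks slightly (Theorem 5).

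Section 2 sets up the problem and Section 3 states the results. Sections 4–7 contain the proofs. Section 8 solves an example, and Section 9 concludes.

## 2. Problem Setup

### 2.1 Notation

Random variables are bold, and $\mathbf w[i:k]$ stacks $\mathbf w[i],\dots,\mathbf w[k-1]$. The conjugate transpose of $A$ is $A^\star$. Points of the unit circle $\mathbb T$ are written $\zeta=e^{j\omega}$, and $dm=d\omega/2\pi$. The norm and inner product of $L^2(m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions on subsets of $\mathbb T$ are extended by zero.

The projection onto the closed span of $\{\zeta^l:l<0\}$ is $\Pi_{<0}$, and $\Pi_{\le0}$, $\Pi_{\ge0}$ are defined likewise. The ranges of $\Pi_{\le 0}$ and $\Pi_{\ge0}$ are the Hardy spaces $H^2_{\rm out}$ and $H^2_{\rm in}$. Their elements extend analytically to $\{|\zeta|>1\}\cup\{\infty\}$ and to $\{|\zeta|<1\}$, respectively. We call these domains the two discs.

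### 2.2 Causally Conditioned Directed Information Rates

As in Quinn et al. (2015) and Zheng and Lamperski (2025), set

$$I_k=I\big(\mathbf x[0:k];\mathbf y[k]\mid \mathbf y[0:k],\mathbf z[0:k]\big),\qquad I^\infty(\mathbf x\to\mathbf y\|\mathbf z)=\lim_{k\to\infty}\frac1k\sum_{i=1}^{k-1}I_i .$$

If $\mathbf z$ is absent, we write $I^\infty(\mathbf x\to\mathbf y)$.

### 2.3 Passbands

A *passband* $E$ is either $\mathbb T$ or a finite union of disjoint closed arcs of positive length. The components of $\mathbb T\setminus E$ are its *gaps*. Its equilibrium measure $\mu_E$ and capacity $\gamma_E$ are the probability measure on $E$ and the number for which

$$\int\log|\zeta-\xi|\,d\mu_E(\xi)=\log\gamma_E\qquad\text{for all }\zeta\in E .$$

We use two standard facts (Ransford, 1995; Peherstorfer and Steinbauer, 2000).

- We have $d\mu_E=r_E\,dm$, with $r_E=0$ off $E$ and $r_{\mathbb T}=1$. If the gaps have endpoints $a_l,b_l$, then each gap contains a point $\xi_l$ such that
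$$r_E(\zeta)=\prod_l\frac{|\zeta-\xi_l|}{\sqrt{|\zeta-a_l||\zeta-b_l|}}\quad\text{on }E .$$
- The measure $\mu_E$ is harmonic measure at $\infty$ for the complement of $E$. Hence $E\subset E'$ implies $r_E\ge r_{E'}$ on $E$.

On $E$, the function $r_E^2$ agrees with a rational function whose poles are exactly the endpoints of $E$. Two different passbands with the same endpoints have finite intersection. Therefore

$$E\ne E'\implies r_E\neq r_{E'}\ \text{ a.e. on }E\cap E'.\tag{2}$$

So $E\subsetneq E'$ implies $r_E>r_{E'}$ a.e. on $E$. In particular, $r_E>1$ a.e. on $E$ unless $E=\mathbb T$.

For the low-pass band $\{|\omega|\le\omega_c\}$, we have $\gamma_E=\sin(\omega_c/2)$ and $r_E=\cos(\omega/2)/\sqrt{\gamma_E^2-\sin^2(\omega/2)}$.

### 2.4 Problem

Let $\mathbf w=(\mathbf x,\mathbf y,\mathbf z)$ be a real, zero-mean, stationary sequence with $n$ scalar channels, of which $n_Y$ belong to $\mathbf y$. Its power spectral density $\Phi$ satisfies $\mathbb E[\mathbf w[k]\mathbf w[0]^\top]=\int\zeta^k\Phi\,dm$.

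**Assumption 1.** $\Phi=G\Phi_0G$, where $G=\mathrm{diag}(g_1,\dots,g_n)$ and $\Phi_0$ is measurable, with $c_{\min}I\preceq\Phi_0\preceq c_{\max}I$ for positive constants $c_{\min}$, $c_{\max}$.

**Assumption 2.** Each gain $g_i:\mathbb T\to[0,1]$ vanishes off a passband $E_i$ and satisfies $\int\log g_i\,d\mu_{E_i}>-\infty$.

**Assumption 3.** $\mathbf w$ is Gaussian.

**Remark 1.** Filter phases are absorbed into $\Phi_0$, which need not be rational. Assumption 2 allows unfiltered channels, ideal filters, raised-cosine filters, and finitely many zeros of finite order.

The problem is to show that the DI rate exists under these assumptions, to compute it, and to estimate it from data.

## 3. Information Rate Formula and Estimate

### 3.1 Optimal Prediction

Set $\mathbf v=(\mathbf y,\mathbf z)$, and let

$$\Sigma_k=\mathrm{Cov}(\mathbf w[k]\mid\mathbf w[0:k]),\qquad \Gamma_k=\mathrm{Cov}(\mathbf v[k]\mid\mathbf v[0:k]).$$

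These matrices are positive definite, because a nonzero polynomial cannot vanish on a passband. Gaussianity gives

$$I_k=\frac12\log\frac{\det\Gamma_{k,yy}}{\det\Sigma_{k,yy}}.\tag{3}$$

Let $E$ be one of the passbands, and let $q$ be its number of gaps. We attach three objects to $E$.

*A conditional spectrum.* Let $\mathcal C=\{i:E_i=E\}$. For $\zeta\in E$, let $\mathcal N=\mathcal N(\zeta)=\{i:r_{E_i}(\zeta)>r_E(\zeta)\}$. Almost everywhere on $E$, define

$$\Psi_E=\Phi_{\mathcal{CC}}-\Phi_{\mathcal{CN}}\Phi_{\mathcal{NN}}^{-1}\Phi_{\mathcal{NC}} .$$

So, at each frequency, we condition on the channels of larger equilibrium density and discard those of smaller density.

*An extremal problem.* For $\chi\in\mathbb T^q$, let $\mathcal H(\chi)$ consist of the pairs $F=(F^+,F^-)\in H^2_{\rm out}\times H^2_{\rm in}$ such that $F^+=\chi_lF^-$ a.e. on the $l$th gap, for every $l$. Write $F(\infty)$ for $F^+(\infty)$. Define a Hermitian matrix $S_E(\chi)$ by

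$$aS_E(\chi)a^\star=\inf_F\ \sum_\pm\int_EF^\pm\,\Psi_E\,(F^\pm)^\star\,dm ,\tag{4}$$

where $F$ ranges over row vectors with entries in $\mathcal H(\chi)$ and $F(\infty)=a$.

*A rotation.* Let $\chi_E\in\mathbb T^q$ have entries $\exp(-2\pi j\,\mu_E(A_l))$, where $A_l$ is the counterclockwise arc from the first gap to the $l$th. The closure of $\{\chi_E^k:k\ge0\}$ is a compact group $\mathbb G_E$, with Haar probability measure $d\chi$. This group is trivial for $\mathbb T$ and for low-pass and high-pass bands. It has two elements for a real band-pass band.

Applying the same definitions to $\mathbf v$ gives $\Upsilon_E$ in place of $\Psi_E$, and $T_E$ in place of $S_E$.

### 3.2 Directed Information Rates from Optimal Predictors

Let $\mathcal E_y$ be the set of distinct passbands of the channels of $\mathbf y$. On $S_E$ and $T_E$, the subscript $yy$ selects the channels of $\mathbf y$ with passband $E$. The main result is proved in Section 4.

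**Theorem 1.** *Let Assumptions 1–3 hold, and set $\Lambda=\mathrm{diag}(\gamma_{E_1},\dots,\gamma_{E_n})$. Each $S_E$ is continuous and positive definite. With the channels grouped by passband,*

$$\Lambda^{-k}\Sigma_k\Lambda^{-k}=\bigoplus_ES_E(\chi_E^k)+o(1).\tag{5}$$

*The causally conditioned DI rate exists and is given by*

$$I^\infty(\mathbf x\to\mathbf y\|\mathbf z)=\frac12\sum_{E\in\mathcal E_y}\int_{\mathbb G_E}\log\frac{\det T_E(\chi)_{yy}}{\det S_E(\chi)_{yy}}\,d\chi .\tag{6}$$

Without filtering, $F^-=0$ is optimal in (4), and (6) reduces to (1).

**Remark 2.** The following picture guides the proof. At frequency $\zeta$, a window of $k$ samples determines a channel over a time interval of length about $k\,r_E(\zeta)$, centered on the window. Each new sample extends that interval at both ends, which accounts for the two functions $F^\pm$. A channel of larger density is already known beyond both ends. A channel of smaller density reaches neither end.

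The extremal problem drops out when the target has its own passbands. This is proved in Section 5.

**Theorem 2.** *Let Assumptions 1–3 hold. If no channel of $\mathbf x$ or $\mathbf z$ has the same passband as a channel of $\mathbf y$, then*

$$I^\infty(\mathbf x\to\mathbf y\|\mathbf z)=\frac12\sum_{E\in\mathcal E_y}\int\log\frac{\det\Upsilon_E}{\det\Psi_E}\,d\mu_E .$$

*In particular, let $\mathbf x$ and $\mathbf y$ be scalar, with passbands $E_x\ne E_y$ and coherence $c=|\Phi_{xy}|^2/(\Phi_{xx}\Phi_{yy})$. Then*

$$I^\infty(\mathbf x\to\mathbf y)=-\frac12\int_{\{r_{E_x}>r_{E_y}\}}\log(1-c)\,d\mu_{E_y}.\tag{7}$$

*If moreover $E_x\subsetneq E_y$, then $I^\infty(\mathbf y\to\mathbf x)=0$, while $I^\infty(\mathbf x\to\mathbf y)>0$ unless the two sequences are independent.*

The phase of $\Phi_{xy}$ does not appear in (7). So no fixed delay between the two signals changes either rate.

### 3.3 The Effect of a Common Filter

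The next two theorems are proved in Section 6.

**Theorem 3.** *Let Assumptions 1–3 hold, with one gain $g$ and one passband $E\ne\mathbb T$ for all channels.*

*(a) $I^\infty(\mathbf x\to\mathbf y)=0$ if and only if $\Phi_{xy}\Phi_{yy}^{-1}$ is a.e. equal to a constant matrix on $E$.*

*(b) If $E=\{|\omega|\le\omega_c\}$, then $I^\infty(\mathbf x\to\mathbf y\|\mathbf z)$ equals the right side of (1), evaluated for the uniformly positive spectrum $\Phi_0\circ\varphi$, where*

$$\varphi(\zeta)=\frac{1+\gamma\zeta}{1+\gamma\zeta^{-1}},\qquad\gamma=\sin(\omega_c/2).$$

Without filtering, the rate in (a) vanishes whenever $\Phi_{xy}\Phi_{yy}^{-1}$ is causal (Sims, 1972). So, if $\mathbf y$ drives $\mathbf x$ through a nonconstant rational transfer matrix and there is no feedback, every stop band creates a positive rate in the reverse direction. Part (b) shows that for rational $\Phi_0$, the low-pass rate can still be computed by Kalman filtering.

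Now consider an arbitrary common filter, without Assumption 2. Let $\tau$ be a finite, conjugation-symmetric measure on $\mathbb T$ with infinite support. A gain $g$ corresponds to $d\tau=g^2dm$. Let $\sigma_k^2$ be the error variance in predicting a scalar sequence with spectral measure $\tau$ from $k$ past values. Set $\beta_k=\sigma_k^2/\sigma_{k-1}^2\in(0,1]$, so that $1-\beta_k$ is the squared partial autocorrelation at lag $k$.

**Theorem 4.** *The following are equivalent.*

*(i) For every rational, bounded, uniformly positive spectrum $\Phi_0$ and every partition of its channels, the Gaussian sequences with spectral measures $\Phi_0\,d\tau$ and $\Phi_0\,dm$ have the same causally conditioned DI rate.*

*(ii) $\frac1k\sum_{i=1}^k\beta_i\to1$.*

*Both conditions fail if $\tau$ vanishes on an open arc. For some $\tau$ and $\Phi_0$, the DI rate does not exist.*

Condition (ii) defines the Cesàro–Nevai class (Golinskii and Khrushchev, 2002). Rakhmanov's theorem states that $\beta_k\to1$ if the density of $\tau$ is positive a.e. (Simon, 2005). So invariance holds for every common gain that is positive a.e., even one whose zeros make the filtered sequence deterministic.

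### 3.4 Estimating Causally Conditioned DI Rates

To allow leakage, let the data $\mathbf w'[0:N]$ come from a zero-mean stationary Gaussian sequence whose spectrum $\Phi'$ is close to $\Phi$. For $1\le p<N$ and $M=N-p$, set

$$\tilde{\mathbf R}=\frac1M\sum_{i=0}^{M-1}\mathbf w'[i:i+p+1]\,\mathbf w'[i:i+p+1]^\top .$$

For $k\le p$, let $\tilde{\mathbf I}_k$ be the value of (3) computed from the leading $(k+1)n$ rows and columns of $\tilde{\mathbf R}$. Then $\tilde{\mathbf I}_p$ is the estimator of Zheng and Lamperski (2025). Since Theorem 1 allows $I_k$ to oscillate, we also use the average $\bar{\mathbf I}=\frac1p\sum_{k=1}^p\tilde{\mathbf I}_k$. The following bound is proved in Section 7.

**Theorem 5.** *Let Assumptions 1–3 hold with $g_i=1_{E_i}$, and let $\|\Phi'-\Phi\|_2\le\delta c_{\min}$ a.e., where $\delta\ge0$. There is a constant $C$, depending only on the passbands, with the following property. For $\nu\in(0,1)$, set*

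$$\epsilon=Cp\sqrt{\frac{c_{\max}}{c_{\min}}\cdot\frac{np+\log(2/\nu)}{M}}+\delta e^{Cp}.$$

*If $\epsilon\le1/2$, then with probability at least $1-\nu$ the required inverses exist, and*

$$\max_{1\le k\le p}|\tilde{\mathbf I}_k-I_k|\le2n_Y\epsilon,\qquad |\bar{\mathbf I}-I^\infty(\mathbf x\to\mathbf y\|\mathbf z)|\le2n_Y\epsilon+\Delta_p .$$

*Here $\Delta_p=|\frac1p\sum_{k=1}^pI_k-I^\infty|$ is deterministic and tends to zero.*

**Remark 3.** For $\delta=0$, the estimator $\bar{\mathbf I}$ is consistent if $p\to\infty$ and $p^3/N\to0$. We do not give a rate for $\Delta_p$. For small $\delta>0$ and enough data, large orders $p$ below a small multiple of $\log(1/\delta)$ still return approximately (6). This holds even if the leaky filter is common and invertible, so that it leaves the exact rate unchanged.

## 4. Proof of Theorem 1

We first study a single channel, and then combine the channels.

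### 4.1 Preliminary Results

Fix a passband $E$ and a gain $g$ satisfying Assumption 2. Write $r=r_E$ and $\gamma=\gamma_E$. Let $\mathcal L_E$ be the Hilbert space of pairs $u=(u^+,u^-)$ of functions on $E$, with

$$\|u\|_E^2=\int_E(|u^+|^2+|u^-|^2)\,dm.$$

Pairs are multiplied componentwise, and a function $f$ is identified with $(f,f)$. Set $\mathcal H_0(\chi)=\{F\in\mathcal H(\chi):F(\infty)=0\}$. Let $\mathcal P_k$ be the polynomials of degree less than $k$, and let $Q_k$ be the orthogonal projection of $L^2(m)$ onto $g\mathcal P_k$.

The first lemma collects ingredients of Widom's theory in the form we need.

**Lemma 1.**

*(a) There is a pair $B\in\mathcal H_0(\chi_E)$ such that $\zeta B^+$ and $B^-$ are bounded and boundedly invertible in their discs, $(\zeta B^+)(\infty)=\gamma$, $|B^\pm|=1$ on $E$, and $\frac d{d\omega}\arg B^\pm=-(1\pm r)/2$.*

*(b) There are bounded pairs $W_t$, $t\in\mathbb R^q$, continuous in $t$ in the supremum norm, such that $W_0=1$, $W_tW_{-t}=1$, $W_t(\infty)=1$, and $W_t\mathcal H(\chi)=\mathcal H(e^{jt}\chi)$.*

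*(c) There is a constant $C$ such that $\|F^+\|+\|F^-\|\le C\|F\|_E$ for all $\chi$ and all $F\in\mathcal H(\chi)$.*

*(d) For some $\eta\in\mathbb T^q$, there is a bounded $D\in\mathcal H(\eta)$ with no zeros in either disc and with $|D^\pm|=g$ a.e. on $E$.*

*Proof.* (a) For $|\zeta|\le1$, set

$$b(\zeta)=\gamma\exp\Big(-\int\log(1-\zeta\bar\xi)\,d\mu_E(\xi)\Big).$$

Since $r\in L^{3/2}$, the exponent is bounded and continuous. The definition of $\mu_E$ gives $|b|=1$ on $E$. The exponent has Fourier series $\sum_{l\ge1}\hat r(l)\zeta^l/l$, so $\frac d{d\omega}\arg b=(r-1)/2$.

On $\mathbb T$, set $B^+=\bar\zeta\,\bar b$ and $B^-=\alpha b$ with $|\alpha|=1$. The ratio $B^+/B^-$ is unimodular, and its phase has derivative $-r$. Choose $\alpha$ so that the ratio is $1$ on the first gap, or $\alpha=1$ if there is no gap. The ratio on the $l$th gap is then the $l$th entry of $\chi_E$.

(b) Choose smooth real functions $\phi_l$ on $\mathbb T$ that equal $1$ on the $l$th gap and $0$ on the others. With $\phi=\sum_lt_l\phi_l$, set

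$$W_t=\big(\exp(j\Pi_{<0}\phi),\ \exp(-j\Pi_{\ge0}\phi)\big).$$

Then $W_t^+/W_t^-=e^{j\phi}$, and the claims follow.

(c) By (b), it suffices to treat $\chi=1$. In that case $h=F^+-F^-$ vanishes off $E$, and comparing Fourier coefficients gives

$$F=\big(F(\infty)+\Pi_{<0}h,\ F(\infty)-\Pi_{\ge0}h\big).\tag{8}$$

Now $\|h\|\le\sqrt2\|F\|_E$ and $|F(\infty)|\,m(E)^{1/2}\le\|F\|_E+\|h\|$, which proves the bound. Conversely, every constant and every $h\in L^2(E)$ give an element of $\mathcal H(1)$ through (8).

(d) By Assumption 2, $\log g$ is integrable for harmonic measure. Its harmonic extension $\ell\le0$ to the complement of $E$ has nontangential limit $\log g$ a.e. on both sides of $E$. In each disc, choose a harmonic conjugate $\tilde\ell^\pm$ and set $D^\pm=\exp(\ell+j\tilde\ell^\pm)$. Since $\ell$ is harmonic across the gaps, the two conjugates differ by a constant on each gap. ∎

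A *wave* is a sequence $f_k=ue^{j\theta_k}$ with a fixed amplitude $u\in L^2(m)$ and real phases $\theta_k(\omega)$. Off a fixed finite set, we require that the phases are smooth, that $\theta_k'/k$ converges locally uniformly to a function $s$, and that $\theta_k''/k$ is locally uniformly bounded. We call $s$ the *slope*. By Lemma 1(a), if $u\in L^2(E)$, then $u(B^\pm)^{-k}$ is a wave of slope $(1\pm r)/2$.

**Lemma 2.** *If $s>0$ a.e. where $u\ne0$, then $\|\Pi_{\le0}f_k\|\to0$. If $s<0$ a.e. there, then $\|\Pi_{\ge0}f_k\|\to0$. If the slopes of two waves differ a.e. where both amplitudes are nonzero, then their inner product tends to zero.*

*Proof.* For the first claim, we may assume by density that $u$ is smooth, with compact support in $\{s>0\}$ away from the exceptional set. For $l\ge0$ and large $k$, the phase $\theta_k+l\omega$ has derivative at least $c_0k+l$ on this support, for some $c_0>0$. Its second derivative is $O(k)$. One integration by parts gives $|\hat f_k(-l)|\le C/(k+l)$. Now sum the squares over $l$.

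The second claim is symmetric. For the third, approximate the product of the amplitudes in $L^1$ by a smooth function compactly supported where the slopes differ, and integrate by parts. ∎

The next lemma makes Remark 2 precise.

**Lemma 3.** *Let $f_k$ be a wave with $|2s-1|\ne r$ a.e. on $E\cap\{u\ne0\}$. Then*

$$\big\|Q_kf_k-1_{\{|2s-1|<r\}}f_k\big\|\to0 .$$

*Proof.* The part of $f_k$ off $E$ is annihilated by $Q_k$. By splitting the rest of $u$, it suffices to treat the following cases.

*The case $s>(1+r)/2$, or the case $s<(1-r)/2$.* Use the sign $+$ in the former case and $-$ in the latter. For $p\in\mathcal P_k$, the pair $F=pB^kD$ lies in $\mathcal H(\chi_E^k\eta)$, and $\|F\|_E=\sqrt2\|gp\|$. Since $B^\pm$ and $D^\pm/g$ are unimodular on $E$,

$$\langle f_k,gp\rangle=\big\langle f_k\,(D^\pm/g)(B^\pm)^k,\ F^\pm\big\rangle .$$

The first entry on the right is a wave of slope $s-(1\pm r)/2$. This slope is positive for the sign $+$ and negative for the sign $-$. Lemmas 1(c) and 2 bound the right side by $o(1)\|gp\|$, uniformly in $p$. Hence $Q_kf_k\to0$.

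*The case $|2s-1|<r$.* We must show that $\mathrm{dist}(f_k,g\mathcal P_k)\to0$. Amplitudes with $u/g\in L^2$ are dense, and $g\le1$. So it suffices to treat $g=1_E$.

Let $h\in L^2(E)$ be orthogonal to $\mathcal P_k$. Set $h^+=-\Pi_{<0}h$ and $h^-=\Pi_{\ge0}h$. Then $h=h^--h^+$, the two parts agree on the gaps, and $h^-\in\zeta^kH^2_{\rm in}$. Thus $F^\pm=h^\pm(\zeta B^\pm)^{-k}$ defines a pair in $\mathcal H(\chi_E^{-k})$ with $\|F\|_E\le\|h\|$. We have

$$\langle f_k,h^\pm\rangle=\big\langle f_k(\zeta B^\pm)^{-k},\ F^\pm\big\rangle .$$

The slope on the right is $s-(1\mp r)/2$, which is again positive for $+$ and negative for $-$. Lemmas 1(c) and 2 give $|\langle f_k,h\rangle|\le o(1)\|h\|$, uniformly in $h$. This proves the claim. ∎

It remains to treat the critical slopes $(1\pm r)/2$. Define $J_k:\mathcal L_E\to L^2(m)$ by

$$J_ku=(B^+)^{-k}u^++(B^-)^{-k}u^- .$$

These maps have norm at most $\sqrt2$ and commute with multiplication by bounded functions.

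**Lemma 4.** *Let $k\to\infty$ along a subsequence on which $\chi_E^k\to\chi$.*

*(a) If $F\in\mathcal H(\chi)$, then $\mathrm{dist}\big(J_k(gF)-F(\infty)\gamma^{-k}g\zeta^k,\ g\mathcal P_k\big)\to0$.*

*(b) If $u\in\mathcal L_E$ is orthogonal to $g\mathcal H_0(\chi)$, then $\|Q_kJ_ku\|\to0$.*

*Proof.* Write $\chi_E^k=e^{jt_k}\chi$ with $t_k\to0$.

(a) If $E=\mathbb T$, then $J_kF=\zeta^kF^++F^-$, and it suffices to truncate the two Fourier series.

Otherwise, set $H=B^{-k}W_{t_k}F$. Then $H^-\in H^2_{\rm in}$, and $H^+=H^-$ on the gaps. Also, $p=\Pi_{\ge0}H^+$ is a polynomial of degree at most $k$, whose coefficient of $\zeta^k$ is $F(\infty)\gamma^{-k}$. Since $\Pi_{<0}H^+=\Pi_{<0}(1_EH^+-1_EH^-)$, we have

$$p=H^++H^--\Pi_{<0}(1_EH^+)-\Pi_{\ge0}(1_EH^-)\quad\text{on }E .$$

Up to $o(1)$ in norm, $1_EH^\pm$ is the wave $1_E(B^\pm)^{-k}F^\pm$, of slope $(1\pm r)/2$. Because $r>1$ a.e. on $E$, Lemma 2 shows that the last two terms tend to zero. So $1_Ep=J_kF+o(1)$. Multiplying by $g$ proves the claim.

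(b) If $p\in\mathcal P_k$, then $W_{-t_k}pB^k\in\mathcal H_0(\chi)$. Therefore

$$\langle J_ku,gp\rangle=\langle u,gpB^k\rangle_E=\langle u,(1-W_{-t_k})gpB^k\rangle_E .$$

The right side is $o(1)\|gp\|$, uniformly in $p$. ∎

### 4.2 Proof of Theorem 1

*Properties of $S_E$.* Let $\Psi_{0,E}$ be the Schur complement of $\Phi_0$ that corresponds to $\Psi_E$. Then

$$\Psi_E=G_{\mathcal{CC}}\Psi_{0,E}G_{\mathcal{CC}},\qquad c_{\min}I\preceq\Psi_{0,E}\preceq c_{\max}I.$$

The infimum in (4) is finite, since $F=W_ta$ is feasible when $e^{jt}=\chi$. It is the squared distance from $W_ta$ to a subspace, so it is a Hermitian form in $a$.

Let $D_i$ be the pair from Lemma 1(d) for $g_i$. Lemma 1(c) gives $|F_i(\infty)D_i(\infty)|\le C\|g_iF_i\|_E$, so $S_E$ is uniformly positive definite. Lemma 1(b) gives $S_E(e^{jt}\chi)\preceq\|W_t\|_\infty^2S_E(\chi)$ for all $t$ and $\chi$, which implies continuity.

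*The prediction problem.* By compactness, it suffices to prove (5) along subsequences on which each $\chi_E^k$ converges to some $\chi^{(E)}$.

For row vectors $f\in L^2(m)^n$, let $\|f\|_{\Phi_0}^2=\int f\Phi_0f^\star dm$. Use the same notation on $\mathcal L_E^n$, summing over both signs. These norms are equivalent to the unweighted ones. Orthogonality below refers to the unweighted inner products.

The map $\mathbf w_i[l]\mapsto g_i\zeta^le_i$ is an isometry for $\|\cdot\|_{\Phi_0}$. Therefore, for any row vector $a$,

$$a\Lambda^{-k}\Sigma_k\Lambda^{-k}a^\star=\mathrm{dist}_{\Phi_0}\big(\zeta^ka\Lambda^{-k}G,\ V_k\big)^2,\qquad V_k=\bigoplus_ig_i\mathcal P_k .\tag{9}$$

Let $P_k$ be the orthogonal projection onto $V_k$.

*The limit of the past.* For each passband $E$, define a closed subspace $U_E=\bigoplus_iU_{E,i}$ of $\mathcal L_E^n$ as follows.

- If $E_i=E$, then $U_{E,i}$ is the closure of $g_i\mathcal H_0(\chi^{(E)})$.
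- If $E_i\ne E$, then $U_{E,i}$ consists of all pairs that vanish off $\{r_{E_i}>r_E\}$.

Let $J_{E,k}$ be the map $J_k$ for $E$, applied to each channel. Then

$$u\in U_E\implies(I-P_k)J_{E,k}u\to0,\qquad u\perp U_E\implies P_kJ_{E,k}u\to0 .\tag{10}$$

We check this channel by channel. If $E_i=E$, it follows from Lemma 4 and density. If $E_i\ne E$, then $J_{E,k}u_i$ is a sum of two waves with $|2s-1|=r_E$. By (2), Lemma 3 applies with the passband $E_i$. It shows that the projection onto $g_i\mathcal P_k$ acts on these waves, in the limit, as multiplication by the indicator of $\{r_{E_i}>r_E\}$.

*The limit of the prediction error.* Split $a$ into blocks $a_E$ by passband. Choose $F_E$ feasible in (4) for $a_E$ and $\chi^{(E)}$. Let $f_E\in\mathcal L_E^n$ equal $F_EG_{\mathcal{CC}}$ in the channels $\mathcal C$, and zero in the others. Projecting onto $U_E$ in the norm $\|\cdot\|_{\Phi_0}$ gives

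$$f_E=u_E+\rho_E,\qquad u_E\in U_E,\qquad\rho_E\Phi_0\perp U_E .$$

In this minimization, the channels in $\mathcal N(\zeta)$ are unconstrained at each $\zeta$. Minimizing over them pointwise produces the Schur complement $\Psi_{0,E}$, and what remains is (4). Hence

$$\|\rho_E\|_{\Phi_0}^2=a_ES_E(\chi^{(E)})a_E^\star .$$

Set $\xi_k=\sum_EJ_{E,k}\rho_E$. By Lemma 4(a) and the first part of (10),

$$\zeta^ka\Lambda^{-k}G\equiv\sum_EJ_{E,k}f_E+o(1)\equiv\xi_k+o(1)\pmod{V_k}.$$

The second part of (10) gives

$$P_k(\xi_k\Phi_0)=\sum_EP_kJ_{E,k}(\rho_E\Phi_0)\to0 .$$

So the weighted projection of $\xi_k$ onto $V_k$ tends to zero, and (9) equals $\|\xi_k\|_{\Phi_0}^2+o(1)$.

The waves that make up $\xi_k$ have slopes $(1\pm r_E)/2$. By (2) and the positivity of $r_E$ on $E$, any two of these slopes differ a.e. on their common support. Lemma 2 removes the cross terms, so

$$\|\xi_k\|_{\Phi_0}^2\to\sum_E\|\rho_E\|_{\Phi_0}^2 .$$

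Since $a$ was arbitrary, this proves (5).

*The rate.* The sequence $\mathbf v$ also satisfies the assumptions. Substitute (5) and its analogue for $\Gamma_k$ into (3). The powers of $\Lambda$ cancel, leaving

$$I_k=\frac12\sum_{E\in\mathcal E_y}\log\frac{\det T_E(\chi_E^k)_{yy}}{\det S_E(\chi_E^k)_{yy}}+o(1).$$

By Weyl's criterion, the sequence $\chi_E^k$ is equidistributed in $\mathbb G_E$. Averaging over $k$ gives (6). ∎

## 5. Proof of Theorem 2

We need a Szegő-type limit theorem, which is classical for a single channel. Fix $E$, and let $G$ be a diagonal matrix of gains that satisfy Assumption 2 with passband $E$. For $c_{\min}I\preceq\Psi_0\preceq c_{\max}I$, let $S(\chi)$ be defined by (4) with the weight $G\Psi_0G$.

**Lemma 5.** *The difference $\int_{\mathbb G_E}\log\det S(\chi)\,d\chi-\int\log\det\Psi_0\,d\mu_E$ does not depend on $\Psi_0$.*

*Proof.* Define $\Sigma_k$, $V_k$ and $P_k$ as in (9), for the weight $G\Psi_0G$. The proof of (5) applies to this weight. So the first integral equals

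$$\lim_{k\to\infty}\frac1k\sum_{i<k}\log\det(\gamma_E^{-2i}\Sigma_i).$$

The product $\prod_{i<k}\det\Sigma_i$ is the weighted Gram determinant of the monomial basis of $V_k$. It equals the unweighted Gram determinant, which does not involve $\Psi_0$, times the determinant of $P_k\Psi_0P_k$ on $V_k$. Here $\Psi_0$ acts by multiplication. It therefore suffices to show that

$$\frac1k\log\det\big(P_k\Psi_0P_k|_{V_k}\big)\to\int\log\det\Psi_0\,d\mu_E .\tag{11}$$

Write $\Psi_0=c_{\max}(I-K)$, where $0\preceq K\preceq(1-c_{\min}/c_{\max})I$. For $l\ge1$, computing the trace in the Fourier basis gives

$$\frac1k\mathrm{Tr}\big[(P_kKP_k)^l\big]=\sum_i\int_{\mathbb R}\big\langle(P_kKP_k)^l\zeta^{\lfloor ks\rfloor}e_i,\ \zeta^{\lfloor ks\rfloor}e_i\big\rangle\,ds .$$

Set $A_s=\{\zeta:|2s-1|<r_E(\zeta)\}$. For all but countably many $s$, Lemma 3 applies to every wave $u\zeta^{\lfloor ks\rfloor}$. Applying it repeatedly shows that the integrand tends to $\int_{A_s}(K^l)_{ii}\,dm$.

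The integrand is dominated by $\|P_k\zeta^{\lfloor ks\rfloor}e_i\|^2$, which tends to $m(A_s)$. This dominating function has integral $1$, because $g_i\mathcal P_k$ has dimension $k$. Its limit also has integral $\int r_E\,dm=1$. The generalized dominated convergence theorem and Fubini's theorem give

$$\frac1k\mathrm{Tr}\big[(P_kKP_k)^l\big]\to\int\mathrm{Tr}(K^l)\,d\mu_E .$$

These terms decay geometrically in $l$, uniformly in $k$. Summing the series for the logarithm proves (11). ∎

Under the hypothesis of Theorem 2, all channels with a passband $E\in\mathcal E_y$ belong to $\mathbf y$. The blocks in (6) are then the full matrices $T_E$ and $S_E$. Their weights $\Upsilon_E$ and $\Psi_E$ have the same gains, so Lemma 5 gives the first formula.

In the scalar case, $\Upsilon_{E_y}=\Phi_{yy}$. The weight $\Psi_{E_y}$ equals $(1-c)\Phi_{yy}$ where $r_{E_x}>r_{E_y}$, and $\Phi_{yy}$ elsewhere. This gives (7). If $E_x\subsetneq E_y$, then $r_{E_x}>r_{E_y}$ a.e. on $E_x$. Applying (7) in both directions proves the last claim. ∎

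## 6. Proofs of Theorems 3 and 4

### 6.1 Proof of Theorem 3

(a) Here $\mathbf w=(\mathbf x,\mathbf y)$. Set $\Theta=\Phi_{xy}\Phi_{yy}^{-1}$ on $E$. It is bounded, since the common gain cancels.

If $\Theta$ is constant, then it is real by symmetry, and $\mathbf x-\Theta\mathbf y$ is independent of $\mathbf y$. So $I_k=0$ for every $k$.

Conversely, suppose that the rate is zero. Work in the Hilbert space of row-vector pairs $H$ on $E$ with squared norm $\sum_\pm\int_EH^\pm\Phi(H^\pm)^\star dm$. This norm is equivalent to $\|gH\|_E$. For $k\ge0$, set $\mathcal M_k=B^{-k}\mathcal H_0(\chi_E^k)$. By Lemma 1(a),

$$\mathcal M_k=\{H\in\zeta^{k-1}H^2_{\rm out}\times H^2_{\rm in}:H^+=H^-\text{ on the gaps}\},$$

and $B^{-k}\mathcal H(\chi_E^k)=\mathcal M_{k+1}=\mathcal M_k+\mathbb C\zeta^k$.

Let $X_k$ be the closure of the vectors that have entries in $\mathcal M_k$ in the $x$ channels and vanish in the $y$ channels. Define $Y_k$ likewise. Let $Y$ be the space of all vectors that vanish in the $x$ channels.

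*Step 1: the innovations of $Y_k$ are orthogonal to $X_0$.* Let $a$ be a row vector supported in the $y$ channels. Since $|B^\pm|=1$ on $E$, definition (4) gives

$$\gamma_E^{2k}\,aS_E(\chi_E^k)a^\star=\mathrm{dist}(\zeta^ka,\ X_k+Y_k)^2,\qquad\gamma_E^{2k}\,aT_E(\chi_E^k)a^\star=\mathrm{dist}(\zeta^ka,\ Y_k)^2 .$$

So $(S_E)_{yy}\preceq T_E$ on $\mathbb G_E$, and the integrand of (6) is continuous and nonnegative. Haar measure has full support, so the integrand vanishes identically. The two distances therefore agree for all $k$ and $a$. It follows that $Y_{k+1}\ominus Y_k$ is orthogonal to $X_k$, which contains $X_0$.

*Step 2: the union of the $Y_k$ is dense in $Y$.* This is where the stop band is used. Polynomials are dense in $L^2(E)$, because an element of $H^2_{\rm out}$ that vanishes on a gap is zero. The union of the $\mathcal M_k$ contains $(p+\Pi_{<0}h,\ p-\Pi_{\ge0}h)$ for all polynomials $p$ and all $h\in L^2(E)$. To approximate a given $u\in\mathcal L_E$, take $h=u^+-u^-$ and take $p$ close to $u^+-\Pi_{<0}h$ on $E$. Finally, $\mathcal L_E$ is dense for the norm $\|gu\|_E$.

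*Step 3: $\Theta$ is a multiplier.* By Steps 1 and 2, the orthogonal projection onto $Y$ maps $X_0$ into $Y_0$. This projection sends $(H,0)$ to $(0,H\Theta)$. So multiplication by any entry $\vartheta$ of $\Theta$ preserves the closure of $\mathcal H_0(1)$ in the norm $\|gu\|_E$.

*Step 4: such a multiplier is constant.* Choose $t$ with $BW_t\in\mathcal H_0(1)$, and set $F_0=DBW_t\in\mathcal H(\eta)$. Its only zero in the two discs is at $\infty$. By Lemma 1(c), $\mathcal H(\eta)$ is complete under $\|\cdot\|_E$. So, by Step 3, for every $l\ge1$ there is $F_l\in\mathcal H(\eta)$ with

$$F_l=\vartheta^lF_0\ \text{ on }E,\qquad \|F_l^\pm\|\le C\|\vartheta\|_\infty^l .$$

The identity $F_1^l=F_lF_0^{l-1}$ holds on $E$. By boundary uniqueness for Hardy functions, it holds in both discs. At each finite point $\zeta$ of either disc, this gives

$$|F_1/F_0|^l=|F_l/F_0|\le C_\zeta\|\vartheta\|_\infty^l .$$

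Letting $l\to\infty$ shows that $F_1^+/F_0^+$ and $F_1^-/F_0^-$ are bounded and analytic in their discs. Their boundary values agree on the gaps, and both equal $\vartheta$ on $E$. They are thus a single element of $H^2_{\rm out}\cap H^2_{\rm in}$, which is a constant.

(b) Here $\chi_E=1$. Taking $h$ smooth in (8) shows that bounded pairs suffice in (4). By Morera's theorem, these are exactly the two-sided boundary values of bounded analytic functions on the complement of $E$.

On $\mathbb T$, we have $\varphi=\exp(2j\arg(1+\gamma\zeta))$, which covers $E$ twice. As $\varphi$ has degree two, it maps the outer disc conformally onto the complement of $E$. It fixes $\infty$, and so it sends $m$ to $\mu_E$. Changing variables in (4) gives

$$aS_E(1)a^\star=\inf_f\int f\,(\Phi_0\circ\varphi)\,f^\star\ |\varphi'|\,(g\circ\varphi)^2\,dm ,$$

where $f$ ranges over bounded row vectors with entries in $H^2_{\rm out}$ and $f(\infty)=a$.

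The scalar weight $|\varphi'|(g\circ\varphi)^2$ is bounded and has an integrable logarithm. So it equals $|d|^2$ for a bounded outer function $d\in H^2_{\rm out}$. By Beurling's theorem, the products $df$ are dense among the row vectors over $H^2_{\rm out}$ with value $d(\infty)a$ at $\infty$. Hence $S_E(1)$ is $|d(\infty)|^2$ times the infinite-past error covariance of $\Phi_0\circ\varphi$. The same factor appears in $T_E(1)$, and it cancels in (6). ∎

### 6.2 Proof of Theorem 4

Necessity rests on an exactly solvable model.

**Lemma 6.** *Let $\mathbf y$ and $\mathbf e$ be independent scalar Gaussian sequences with spectral measure $\tau$. Let $\mathbf x[k]=\sqrt\lambda\,\mathbf y[k-1]+\mathbf e[k]$, with $\lambda>0$. For $k\ge1$, the terms $I_k$ in the two directions are*

$$I_k(\mathbf y\to\mathbf x)=\frac12\log(1+\lambda\beta_k),\qquad I_k(\mathbf x\to\mathbf y)=\frac12\log\frac{1+\lambda\beta_k}{1+\lambda\beta_k\beta_{k+1}} .$$

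*Proof.* The joint past is equivalent to $\mathbf y[0:k]$, $\mathbf e[1:k]$ and $\mathbf x[0]=\sqrt\lambda\,\mathbf y[-1]+\mathbf e[0]$. Condition first on $\mathbf y[0:k]$ and $\mathbf e[1:k]$. Then $\mathbf y[-1]$ and $\mathbf y[k]$ have variance $\sigma_k^2$ and squared correlation $1-\beta_{k+1}$. Independently, $\mathbf e[0]$ and $\mathbf e[k]$ have variance $\sigma_{k-1}^2$ and squared correlation $1-\beta_k$. Conditioning also on $\mathbf x[0]$ gives

$$\Sigma_{k,xx}=\frac{(1+\lambda)\sigma_k^2}{1+\lambda\beta_k},\qquad\Sigma_{k,yy}=\sigma_k^2\,\frac{1+\lambda\beta_k\beta_{k+1}}{1+\lambda\beta_k}.$$

The error variances from each sequence's own past are $(1+\lambda)\sigma_k^2$ and $\sigma_k^2$. Now apply (3). ∎

*(i) implies (ii).* The model of Lemma 6 has a rational, uniformly positive $\Phi_0$. Its unfiltered rate from $\mathbf y$ to $\mathbf x$ is $\frac12\log(1+\lambda)$. Since $\beta_k\le1$, the averages of $\frac12\log(1+\lambda\beta_k)$ tend to this value only if (ii) holds.

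*Nonexistence.* By Verblunsky's theorem, every sequence in $(-1,1)$ is the partial autocorrelation sequence of some $\tau$ (Simon, 2005). Choose $\beta_k\in\{1/2,1\}$ with no Cesàro limit, and apply Lemma 6.

*(ii) implies (i).* This is a matrix form of the usual ratio argument for orthogonal polynomials. Let $\psi_k$ be the orthonormal polynomial in $L^2(\tau)$ with leading coefficient $1/\sigma_k$. Then

$$\|\zeta\psi_{k-1}-\psi_k\|_\tau^2=2-2\sqrt{\beta_k}.$$

By (ii), the nonnegative sequence $\sum_{l>-k}2^{-|l|}(1-\beta_{k+l})$ has Cesàro limit zero. So it tends to zero along a set of indices $k$ of density one. Along this set, $\zeta^l\psi_k-\psi_{k+l}\to0$ for each fixed $l\in\mathbb Z$. Consequently, if $u$ has an absolutely convergent Fourier series, then

$$u\psi_k=\sum_{l\ge-k}\hat u(l)\psi_{k+l}+o(1)\quad\text{in }L^2(\tau).\tag{12}$$

Let $\Sigma$ be the infinite-past error covariance of $\Phi_0$. For a row vector $a$, let $\rho$ be $a$ times the corresponding prediction error filter. Then $\rho$ is rational with no poles on $\mathbb T$. Also, $\rho-a$ contains only negative powers of $\zeta$, and $\rho\Phi_0$ contains only nonnegative powers.

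By (12), $a\zeta^k/\sigma_k$ equals $\rho\psi_k+o(1)$ modulo polynomials of degree less than $k$. Moreover, the projection of $\rho\Phi_0\psi_k$ onto these polynomials tends to zero. So the error covariance $\Sigma_k$ of $\Phi_0\,d\tau$ satisfies

$$\frac{a\Sigma_ka^\star}{\sigma_k^2}=\int\rho\Phi_0\rho^\star|\psi_k|^2d\tau+o(1)\to\int\rho\Phi_0\rho^\star dm=a\Sigma a^\star .$$

The same argument applies to $\Gamma_k$. Thus $I_k$ tends to (1) along a set of density one. The sequence $I_k$ is bounded, since $\Sigma_k$ and $\Gamma_k$ lie between $c_{\min}\sigma_k^2I$ and $c_{\max}\sigma_k^2I$. This proves (i).

*Stop bands.* By (12), $|\psi_k|^2d\tau\to dm$ weakly along the same set. So (ii) forces $\tau$ to have full support. ∎

## 7. Proof of Theorem 5

We use a covering argument, as Zheng and Lamperski (2025) do. The covariance $\underline R$ of $\mathbf w[0:p+1]$ may now have exponentially small eigenvalues, so we bound the error relative to $\underline R$.

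Let $f$ be a polynomial of degree at most $p$. On a fixed arc, Videnskii's inequality gives $\sup|df/d\omega|\le C_0p^2\sup|f|$ (Borwein and Erdélyi, 1995). So $|f|$ is at least half its maximum on a subarc of length of order $p^{-2}$. The Bernstein–Walsh inequality gives $\sup_{\mathbb T}|f|\le e^{C_0p}\sup_{E_i}|f|$ (Ransford, 1995). Hence, for some $C_1\ge1$ depending only on the passbands,

$$\sup_{E_i}|f|^2\le C_1p^2\|1_{E_i}f\|^2,\qquad\sup_{\mathbb T}|f|^2\le e^{C_1p}\|1_{E_i}f\|^2 .\tag{13}$$

Let $a=\sum_{l=0}^pa_l\zeta^l$ be a row polynomial with real coefficients and $\int a\Phi a^\star dm=1$. Then $\|aG\|^2\le1/c_{\min}$. Set $\kappa=c_{\max}/c_{\min}$ and $\delta_1=\delta e^{C_1p}$. By (13), almost everywhere,

$$a\Phi a^\star\le C_1\kappa p^2,\qquad|a(\Phi'-\Phi)a^\star|\le\delta_1 .$$

Taking $C\ge C_1$ ensures that $\delta_1\le1$.

The scalar sequence $\mathbf u[i]=\sum_la_l\mathbf w'[i+l]$ therefore has variance within $\delta_1$ of $1$, and spectral density at most $L=2C_1\kappa p^2$. The covariance $A$ of $\mathbf u[0:M]$ satisfies $\|A\|_2\le L$ and $\|A\|_F^2\le L\,\mathrm{Tr}A\le2LM$.

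By Lemma 1 of Laurent and Massart (2000), $\sum_{i<M}\mathbf u[i]^2$ is within $2\|A\|_F\sqrt t+2\|A\|_2t$ of its mean, with probability at least $1-2e^{-t}$.

The vectors $a$ form the unit sphere for the norm defined by $\underline R$. This sphere has a $1/4$-net with at most $9^{n(p+1)}$ points, and the supremum of the absolute value of a quadratic form is at most twice its maximum over the net (Vershynin, 2018). Take $t=n(p+1)\log9+\log(2/\nu)$. With probability at least $1-\nu$,

$$\big\|\underline R^{-1/2}\tilde{\mathbf R}\,\underline R^{-1/2}-I\big\|_2\le2\delta_1+4\sqrt{\frac{2Lt}{M}}+\frac{4Lt}{M}\le\epsilon .$$

The last inequality holds for large enough $C$, because $\epsilon\le1/2$ then forces $Lt/M\le1$.

On this event, $(1-\epsilon)\underline R\preceq\tilde{\mathbf R}\preceq(1+\epsilon)\underline R$. These bounds pass to principal submatrices and Schur complements. So, for all $k\le p$,

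$$|\tilde{\mathbf I}_k-I_k|\le\frac{n_Y}2\log\frac{1+\epsilon}{1-\epsilon}\le2n_Y\epsilon .$$

Averaging over $k$ gives the second bound, and $\Delta_p\to0$ by Theorem 1. ∎

## 8. Example

Let $\mathbf y$ and $\mathbf e$ be independent standard white noises, and let $\mathbf x[k]=\sqrt\lambda\,\mathbf y[k-1]+\mathbf e[k]$. The rate from $\mathbf y$ to $\mathbf x$ is $\frac12\log(1+\lambda)$, and the reverse rate is zero.

Now apply ideal low-pass filters with cutoffs $\omega_x$ and $\omega_y$, and set $\gamma_x=\sin(\omega_x/2)$ and $\gamma_y=\sin(\omega_y/2)$. For unequal cutoffs, (7) applies with $c=\lambda/(1+\lambda)$. For equal cutoffs, (5) gives $\beta_k\to\gamma_x^2$, and Lemma 6 applies. The resulting rates are as follows.

| Cutoffs | $I^\infty(\mathbf y\to\mathbf x)$, true direction | $I^\infty(\mathbf x\to\mathbf y)$, spurious direction |
|---|---|---|
| $\omega_x>\omega_y$ | $\frac1\pi\arcsin(\gamma_y/\gamma_x)\log(1+\lambda)$ | $0$ |
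| $\omega_x=\omega_y$ | $\frac12\log(1+\lambda\gamma_x^2)$ | $\frac12\log\frac{1+\lambda\gamma_x^2}{1+\lambda\gamma_x^4}$ |
| $\omega_x<\omega_y$ | $0$ | $\frac1\pi\arcsin(\gamma_x/\gamma_y)\log(1+\lambda)$ |

With $\lambda=1$ and a common cutoff $\pi/2$, the two rates change from $(0.347,\,0)$ to $(0.203,\,0.091)$ nats per sample. If $\omega_x$ is slightly smaller than $\omega_y$, then nearly the whole original rate appears in the wrong direction.

## 9. Conclusion and Future Work

This paper gives the causally conditioned DI rate of a filtered Gaussian sequence, for bounded and uniformly positive unfiltered spectra, finitely many bands, and gains satisfying a Szegő condition. The rate is governed by the equilibrium measures of the passbands. A common stop band creates feedback, and unequal passbands can reverse the direction of information flow. Autoregressions of moderate order inherit these effects from nearly ideal filters.

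Two questions remain open. The first is the speed at which $\Delta_p$ tends to zero. The second is the behavior of autoregressions with order comparable to $\log(1/\delta)$, where the leakage of the filter begins to matter.
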